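# Misconvergence of the Restarted Lanczos Method for Eigenvalues of Largest Modulus: Examples and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The restarted Lanczos method with exact shifts converges globally to the largest eigenvalues of a symmetric matrix. Aishima extended this theorem to restarts that keep fixed numbers of Ritz values at the two ends of the spectrum. We show that it cannot be extended to the standard restart that keeps the $k$ Ritz values of largest modulus, and we determine how large the error can be in exact arithmetic. Let $\kappa(p)=1+2\tan^2(\pi/4p)$. For every $k$, every fixed number $p$ of shifts and every $1<R<\kappa(p)$, we construct symmetric matrices with simple eigenvalues on which the method misses eigenvalues whose moduli are more than $R$ times those of all its limits. This happens for a random starting vector, with probability tending to one as the order of the matrix grows. Conversely, suppose that the starting vector is orthogonal to no eigenspace and that breakdown does not occur. Then the modulus of a missed eigenvalue is less than $\kappa(p)$ times the smallest computed modulus. This bound also holds for dynamic restarting, with $p$ the mean number of shifts. Under the same assumptions, one suitably chosen additional Ritz vector prevents any eigenvalue from being missed.

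## 1 Introduction

Suppose that the $k$ eigenvalues of largest modulus of a symmetric matrix $A$ are wanted. This is the default task of MATLAB's `eigs` and SciPy's `eigsh`. It is also what the shift-and-invert transformation makes of a search for the eigenvalues nearest to a target. The usual tool is the restarted Lanczos method, in one of its mathematically equivalent forms [15, 16, 18]. Each cycle computes $k+p$ Ritz values, keeps the $k$ of largest modulus, and uses the other $p$ as shifts.

In this paper, we show that this method can converge to wrong eigenvalues of an indefinite matrix, and we find its worst-case error.

The known convergence theory is as follows. Karush [11] treated one extreme eigenvalue. Sorensen [15] proved convergence to the $k$ largest eigenvalues under a hypothesis on the subdiagonal entries of the Lanczos matrices. Aishima [1] removed that hypothesis, using ideas of Crouzeix, Philippe and Sadkane [5]. He also allowed the length of the cycles to vary, and covered the restart that keeps the $k_1$ largest and the $k_2$ smallest Ritz values. See [3, §1] for a recent account. On the negative side, Embree [8] showed that exact shifts can annihilate a wanted eigenvector of a nonsymmetric matrix; see also [7]. For symmetric matrices, it is known that a small residual at a finite step does not certify that an extreme eigenvalue has been found [17]. We know of no earlier result on permanent misconvergence of the largest modulus restart in the symmetric case.

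This restart differs from Aishima's two-sided restart only in that the Ritz values themselves decide the splitting $k=k_1+k_2$. The effect of that difference is measured by

$$\kappa(p)=1+2\tan^2\frac{\pi}{4p}=\frac{1+\sin^2(\pi/4p)}{1-\sin^2(\pi/4p)}. \tag{1}$$

Here $\pi/4p$ means $\pi/(4p)$. We have $\kappa(1)=3$, $\kappa(2)=7-4\sqrt2\approx1.343$, and $\kappa(p)=1+\pi^2/(8p^2)+O(p^{-4})$. Under the assumptions at the end of this section, we prove the following.

* For all $k$, all fixed $p$ and all $1<R<\kappa(p)$, the method can miss an eigenvalue whose modulus exceeds all computed ones by the factor $R$. This occurs on an open set of inputs of order $k+p+1$. It also occurs with probability at least $1-e^{-cN}$ for a random starting vector and suitable matrices of large order $N$ (Theorem 3).
* A missed eigenvalue never exceeds the smallest computed modulus by the factor $\kappa(p)$. The bound involves neither the order of $A$, nor its gaps, nor the sizes of the components of the starting vector. For dynamic restarting it holds with the mean number of shifts in place of $p$ (Theorem 4).
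* For the Toeplitz matrices $\operatorname{tridiag}(1,-\tau,1)$ with $\tau>0$, of large order and with $k,p$ fixed, the threshold for global convergence is $\tau=1-\cos(\pi/2p)$ (Corollary 1).
* No eigenvalue is missed if one more Ritz vector is kept, from the end of the spectrum opposite to the $k$th Ritz value (Theorem 5).

In our examples no wanted component is ever annihilated. Instead, the shifts stay near Chebyshev points forever, and so never reach the end of the spectrum where the wanted eigenvalues lie. The proof adapts a monotonicity argument of Akaike [2] and Forsythe [10] for the optimum gradient method. The upper bound rests on an inequality for polynomials with real zeros. It does not use the asymptotic two-periodicity of the restart polynomials, which is known for the optimum gradient method with fixed cycle length [4]. This is why it covers dynamic restarting.

We treat the basic algorithm only. Rounding errors and the additional heuristics of library codes are not analyzed.

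This paper is organized as follows. Section 2 describes the method, and Section 3 recalls the known convergence theorem. Section 4 gives the convergence properties that survive under the largest modulus restart. The examples are constructed in Section 5, and the matching bound is proved in Section 6. Section 7 treats the restart with an additional vector.

**Notation and assumptions.** Arithmetic is exact. $A$ is a real symmetric $N\times N$ matrix with distinct eigenvalues $\lambda_1>\dots>\lambda_n$. The starting vector $v^{(0)}$ is always *admissible*, which means that it is a unit vector with a nonzero projection on every eigenspace. Its normalized projection on the eigenspace of $\lambda$ is denoted by $x_\lambda$. All iterates lie in the span of the $x_\lambda$, so we restrict $A$ to this span, where its eigenvalues are simple. We assume that breakdown does not occur; see Remark 1. Norms are Euclidean or spectral. We use the inequalities of Cauchy, Weyl and Ky Fan without further reference. The last says that the trace of a symmetric matrix on a $j$-dimensional subspace is at most the sum of its $j$ largest eigenvalues.

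## 2 Restarted Lanczos method

For a unit vector $v$, the Lanczos process produces orthonormal vectors $v_1=v,v_2,\dots$ such that $v_1,\dots,v_j$ span
$$\mathcal K^j(A,v)=\operatorname{span}\{v,Av,\dots,A^{j-1}v\}.$$
In this basis the compression of $A$ is a tridiagonal matrix $T_j$ with positive subdiagonal entries $\beta_1,\dots,\beta_{j-1}$. Its eigenvalues, the Ritz values, are simple. Its characteristic polynomial $\pi_j$ satisfies

$$\pi_j(A)v=\beta_1\cdots\beta_j\,v_{j+1}\perp\mathcal K^j(A,v). \tag{2}$$

Hence $\pi_j$ is the unique minimizer of $\|q(A)v\|$ among monic polynomials $q$ of degree $j$. The Ritz vector for a Ritz value $\theta$ is a multiple of $q(A)v$ with $q(x)=\pi_j(x)/(x-\theta)$. See [12] for these facts.

Let $m_\ell=k+p_\ell$ with $p_\ell\ge1$ be the length of cycle $\ell$. The numbers $p_\ell$ may be chosen in any way during the computation.

**Algorithm 1** The restarted Lanczos method with exact shifts

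Given $v^{(0)}$, repeat the following steps for $\ell=0,1,\dots$.

1. Compute $T^{(\ell)}_{m_\ell}$ by the Lanczos process started from $v^{(\ell)}$.
2. Divide its eigenvalues into the kept values $\theta^{(\ell)}_1,\dots,\theta^{(\ell)}_k$ and the shifts $\mu^{(\ell)}_1,\dots,\mu^{(\ell)}_{p_\ell}$.
3. Set $\psi_\ell(x)=\prod_j(x-\mu_j^{(\ell)})$ and $v^{(\ell+1)}=\psi_\ell(A)v^{(\ell)}/\|\psi_\ell(A)v^{(\ell)}\|$.

We consider two rules for step 2.

* *Rule $(k_1,k_2)$* keeps the $k_1$ largest and the $k_2$ smallest Ritz values, where $k_1+k_2=k$.
* *Rule LM* keeps $k$ Ritz values of largest modulus, numbered so that $|\theta_1^{(\ell)}|\ge\dots\ge|\theta_k^{(\ell)}|$. Ties are broken arbitrarily.

Put $\phi_\ell(x)=\prod_j(x-\theta_j^{(\ell)})$. Then $\chi_\ell=\phi_\ell\psi_\ell$ is the characteristic polynomial of $T^{(\ell)}_{m_\ell}$. By the formula for Ritz vectors, the kept unit Ritz vectors $u_1^{(\ell)},\dots,u_k^{(\ell)}$ span $\mathcal K^k(A,v^{(\ell+1)})$. Therefore

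$$\det(xI-T_k^{(\ell+1)})=\phi_\ell(x). \tag{3}$$

**Remark 1.** Absence of breakdown means that $\dim\mathcal K^{m_\ell+1}(A,v^{(\ell)})=m_\ell+1$ for all $\ell$. In particular, $m_\ell<n$. If $m_\ell=m<n$ is fixed, then breakdown cannot occur. Indeed, there is none in cycle $0$. If there is none in cycle $\ell$, then (2) gives

$$\big(q(A)\psi_\ell(A)v^{(\ell)}\big)^{\mathrm T}\phi_\ell(A)v^{(\ell)}=\big(q(A)v^{(\ell)}\big)^{\mathrm T}\chi_\ell(A)v^{(\ell)}=\|\chi_\ell(A)v^{(\ell)}\|^2>0 \tag{4}$$

for every monic $q$ of degree $m$. Hence $q(A)v^{(\ell+1)}\neq0$. ■

## 3 Convergence analysis by Sorensen and Aishima

The following theorem collects Lemmas 2 and 3 and Theorems 3 and 4 of [1], in the numbering of the technical report. It extends the theorem of Sorensen [15].

**Theorem 1** ([1])**.** *Consider Algorithm 1 with rule $(k_1,k_2)$.*

*(i) For any starting vector, the $k_1$ largest Ritz values are nondecreasing in $\ell$, the $k_2$ smallest are nonincreasing, and the residuals of the kept Ritz pairs tend to zero.*

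*(ii) For an admissible starting vector, the kept Ritz values converge to the $k_1$ largest and the $k_2$ smallest of $\lambda_1,\dots,\lambda_n$.* ■

In each cycle, rule LM agrees with some rule $(k_1,k_2)$. One might therefore expect an analogue of (ii). A small example shows what goes wrong.

**Example 1.** Let $k=p_\ell=1$, $v^{(0)}=e_1$ and
$$A=\begin{pmatrix}3&1&0\\1&-2&4\\0&4&-2\end{pmatrix}.$$
The eigenvalues are approximately $3.41$, $1.65$ and $-6.06$, and $e_1$ is admissible.

Run rule $(1,0)$, and let $(\alpha_1,\alpha_2,\alpha_3)$ be the diagonal of $T_3^{(\ell)}$. Up to signs, the next Lanczos basis consists of the kept Ritz vector, the old $v_3$, and the discarded Ritz vector. So the next diagonal is $(\theta,\alpha_3,\mu)$, where $\mu=\alpha_2-(\theta-\alpha_1)$. The total increase of the first entry over all cycles is at most $\lambda_1-3<1$. Hence $-3<\mu<\theta$ and $\theta\ge3$ in every cycle. Rule LM thus makes the same choices as rule $(1,0)$, and converges to $\lambda_1\approx3.41$. ■

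## 4 Convergence properties of the largest modulus restart

In this section we consider rule LM and make the notion of a missed eigenvalue precise. The first lemma is the counterpart of Theorem 1(i). Let $r_j^{(\ell)}=Au_j^{(\ell)}-\theta_j^{(\ell)}u_j^{(\ell)}$.

**Lemma 1.** *For $j=1,\dots,k$, the sequence $|\theta_j^{(\ell)}|$ is nondecreasing and convergent, and $r_j^{(\ell)}\to0$.*

*Proof.* Let $T=T^{(\ell+1)}_{m_{\ell+1}}$. Both $u_j^{(\ell)}$ and $Au_j^{(\ell)}$ lie in the Krylov subspace of cycle $\ell+1$. Let $s_j$ be the coordinate vector of $u_j^{(\ell)}$ in its Lanczos basis. The compression of $T$ to the span of the $s_j$ is $\operatorname{diag}(\theta_1^{(\ell)},\dots,\theta_k^{(\ell)})$. Compression does not increase singular values, so $|\theta_j^{(\ell)}|\le|\theta_j^{(\ell+1)}|\le\|A\|$. Ky Fan's inequality for $T^2$ gives
$$\sum_j(\theta_j^{(\ell+1)})^2\ge\sum_j\|Ts_j\|^2=\sum_j(\theta_j^{(\ell)})^2+\sum_j\|r_j^{(\ell)}\|^2 .$$
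Hence the squared residual norms are summable over $\ell$. □

Define
$$\rho=\lim_{\ell\to\infty}|\theta_k^{(\ell)}|.$$
All shifts lie in $[-\rho,\rho]$. Moreover $\rho>0$, since each cycle has at least $k+1$ distinct Ritz values.

By Lemma 1, the distance from each kept Ritz pair to the nearest eigenpair $(\lambda,\pm x_\lambda)$ tends to zero. Since the Ritz vectors are orthogonal, this determines for large $\ell$ a set $\Lambda_\ell$ of $k$ distinct eigenvalues. The smallest modulus in $\Lambda_\ell$ is $\rho$.

Suppose that $\ell$ is large, $\lambda\in\Lambda_\ell$ and $|\lambda|>\rho$. In the notation of the last proof, $\|Ts_j-\theta_j^{(\ell)}s_j\|=\|r_j^{(\ell)}\|$. So cycle $\ell+1$ has a Ritz value close to $\lambda$. It cannot be a shift, and hence $\lambda\in\Lambda_{\ell+1}$. Thus an eigenvalue with $|\lambda|>\rho$ belongs either to all $\Lambda_\ell$ with large $\ell$, or to none of them. In the latter case we call $\lambda$ **missed**.

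If no eigenvalue is missed, then $\Lambda_\ell$ consists of $k$ eigenvalues of largest modulus for all large $\ell$, and the method succeeds.

The next lemma is a form of the comparison of eigenvector coefficients used in [1, 15]. It holds for any selection rule.

**Lemma 2.** *Let $a\ne\lambda$ be eigenvalues, and suppose that $x_a^{\mathrm T}v^{(\ell)}\ne0$ for all $\ell$. Suppose also that, for all large $\ell$, we have $|\psi_\ell(\lambda)|\le|\psi_\ell(a)|$ and all Ritz values are bounded away from $a$. Then $\pm x_\lambda$ is not a limit of Ritz vectors as $\ell\to\infty$, even along a subsequence.*

*Proof.* The ratio $|x_\lambda^{\mathrm T}v^{(\ell)}|/|x_a^{\mathrm T}v^{(\ell)}|$ is eventually nonincreasing. A Ritz vector $u$ is a multiple of $q(A)v^{(\ell)}$ with $q=\chi_\ell/(x-\theta)$. Since $m_\ell<n$, the value $|q(\lambda)|$ is bounded above and $|q(a)|$ is bounded away from zero. Hence $|x_\lambda^{\mathrm T}u|\le C|x_a^{\mathrm T}u|$, with $C$ independent of $\ell$ for large $\ell$. □

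**Lemma 3.** *Suppose that rule LM misses a negative eigenvalue. Then $\Lambda_\ell$ equals a fixed set $\Lambda$ for large $\ell$. We have $\rho\in\Lambda$ and $-\rho\notin\Lambda$, and every eigenvalue outside $\Lambda$ is smaller than $\rho$.*

*Proof.* Let $a<-\rho$ be missed. The shifts lie in $[-\rho,\rho]$, so $\psi_\ell(a)\ne0$ and $|\psi_\ell(-\rho)|\le|\psi_\ell(a)|$ for all $\ell$. By Lemma 2, $-\rho\notin\Lambda_\ell$ for large $\ell$. Hence $\rho\in\Lambda_\ell$, and $\Lambda_\ell$ is eventually constant. If a positive eigenvalue were missed as well, the same argument would give $\rho\notin\Lambda_\ell$, a contradiction. □

In particular, all missed eigenvalues have the same sign. After replacing $A$ by $-A$ if necessary, we may take them to be negative.

## 5 Misconvergence of the restarted Lanczos method

In this section $p_\ell=p$ and $m=k+p$ are fixed. We control the shifts through the single quantity
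$$h_\ell=\beta^{(\ell)}_{k+1}\beta^{(\ell)}_{k+2}\cdots\beta^{(\ell)}_m ,$$
which is the product of the subdiagonal entries of the trailing $(p+1)\times(p+1)$ block of $T^{(\ell)}_{m+1}$. When no Ritz vector is kept, this quantity is nondecreasing by the argument of Akaike and Forsythe [2, 10]; see also [4, 13]. We show that keeping Ritz vectors causes only a loss of second order in $\beta_k^{(\ell)}$.

**Lemma 4.** *If every shift of cycle $\ell$ has distance at least $\gamma>0$ from the spectrum of $T_k^{(\ell)}$, then*
$$h_{\ell+1}^2\ge h_\ell^2\left(1-(\beta_k^{(\ell)}/\gamma)^2\right).$$

*Proof.* We omit the index $\ell$ from $v$, $\phi$, $\psi$, $\chi$, $T_j$ and $\beta_j$. By (2) and (3),
$$h_{\ell+1}=\frac{\|\chi_{\ell+1}(A)\psi(A)v\|}{\|\phi(A)\psi(A)v\|}.$$
Apply the Cauchy–Schwarz inequality to (4) with $q=\chi_{\ell+1}$. Since $\deg\phi<m$, this gives

$$h_{\ell+1}\ge\frac{\|\chi(A)v\|}{\|\phi(A)v\|}=h_\ell\,\frac{\beta_1\cdots\beta_k}{\|y\|},\qquad y=\phi(T_m)e_1. \tag{5}$$

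Entry $k+1$ of $y$ is $\beta_1\cdots\beta_k$, and all later entries vanish. Let a prime denote the first $k$ entries of a vector. Then $(\beta_1\cdots\beta_k)^2=\|y\|^2-\|y'\|^2$.

Since $\phi$ vanishes at the kept Ritz values, $y=\sum_jc_js_j$, where $s_1,\dots,s_p$ are orthonormal eigenvectors of $T_m$ for the shifts. The first $k$ rows of $T_ms_j=\mu_js_j$ read
$$(T_k-\mu_jI)s_j'=-\beta_k(e_{k+1}^{\mathrm T}s_j)e_k .$$
Therefore
$$\|y'\|\le\frac{\beta_k}{\gamma}\sum_j|c_j|\,|e_{k+1}^{\mathrm T}s_j|\le\frac{\beta_k}{\gamma}\|y\|.$$
Substituting this in (5) proves the lemma. □

Next we identify the largest possible value of such a product. The monic Chebyshev polynomial $P$ of degree $p$ for an interval $[a,b]$ has zeros and maximum modulus
$$\zeta_j=a+(b-a)\sin^2\frac{(2j-1)\pi}{4p}\quad(j=1,\dots,p),\qquad h_*=2\Big(\frac{b-a}{4}\Big)^p .$$
By a *Jacobi matrix* we mean a symmetric tridiagonal matrix with positive subdiagonal.

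**Lemma 5.** *For every $\gamma>0$ there is $\eta\in(0,h_*)$ with the following property. Let $C$ be a Jacobi matrix of order $p+1$ with spectrum in $[a-\eta,b+\eta]$, whose subdiagonal entries have product at least $h_*-\eta$. Then the ordered eigenvalues of its leading $p\times p$ block are within $\gamma$ of $\zeta_1,\dots,\zeta_p$.*

*Proof.* By compactness, it suffices to show that for $\eta=0$ these eigenvalues equal the $\zeta_j$. In that case (2) shows that the product equals the minimum of $\|q(C)e_1\|$ over monic $q$ of degree $p$. This minimum is at least $h_*$, while $\|P(C)e_1\|\le h_*$. So $P$ is the unique minimizer, which is the characteristic polynomial of the leading block. □

The value $h_*$ is attained. Let $C_0$ be the Jacobi matrix of order $p+1$ with zero diagonal and subdiagonal
$$(1)\quad\text{if }p=1,\qquad\big(\tfrac1{\sqrt2},\tfrac12,\dots,\tfrac12,\tfrac1{\sqrt2}\big)\quad\text{if }p\ge2 .$$
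This is the matrix of the Chebyshev–Lobatto quadrature rule, and its eigenvalues are $\cos(j\pi/p)$ for $j=0,\dots,p$. The matrix $C_*=\frac{a+b}2I+\frac{b-a}2C_0$ has extreme eigenvalues $a$ and $b$, and subdiagonal product $h_*$.

A quantity that starts near its maximum and can hardly decrease must stay near its maximum. This gives the following criterion for misconvergence. It does not involve $N$ or the spacing of the eigenvalues.

**Theorem 2.** *Let $k,p\ge1$. Let $a<0<\sigma$ and $a<b\le\sigma$ satisfy*

$$0<|a|-\sigma<(b-a)\sin^2\frac{\pi}{4p}, \tag{6}$$

*and put $J_*=\sigma I_k\oplus C_*$. There is $\delta_0>0$, depending only on $k,p,a,b,\sigma$, such that the following holds for $0<\delta\le\delta_0$. Suppose that $n>m$ and*

$$\lambda_1\le\sigma+\delta,\qquad\lambda_{k+1}\le b+\delta,\qquad\lambda_n\ge a-\delta,\qquad\|T^{(0)}_{m+1}-J_*\|\le\delta . \tag{7}$$

*Then under rule LM the kept Ritz values converge to $\lambda_1,\dots,\lambda_k\in[\sigma-\delta,\sigma+\delta]$. Every eigenvalue in $[a-\delta,a+\delta]$ is missed, and $\lambda_n$ is one of them.*

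*Proof.* By (6), $-\sigma<\zeta_1\le\zeta_p<\sigma$. Choose $\gamma>0$ with
$$\max_j|\zeta_j|\le\sigma-4\gamma,\qquad 2\gamma<|a|-\sigma ,$$
and take $\eta$ from Lemma 5. Put $B=4k\delta(\sigma-a+\delta)$. The last condition in (7) forces $h_0\to h_*$ as $\delta\to0$. So we can choose $\delta_0\le\gamma$ such that $\delta\le\delta_0$ implies

$$(2k+1)\delta\le\eta,\qquad B\le\gamma^2,\qquad h_0^2(1-B/\gamma^2)\ge(h_*-\eta)^2 . \tag{8}$$

We run Algorithm 1 with rule $(k,0)$, and show that rule LM makes the same choice in every cycle.

Firstly, the eigenvalues of $T_k^{(0)}$ are at least $\sigma-\delta$. By (3) and interlacing, the eigenvalues of $T_k^{(\ell)}$ are nondecreasing in $\ell$. So they lie in $[\sigma-\delta,\sigma+\delta]$ for all $\ell$.

Let $M=T_m^{(\ell)}-(a-\delta)I$ and $F_\ell=\operatorname{tr}\big[(T_k^{(\ell)}-(a-\delta)I)^2\big]$. The leading $k\times k$ block of $M^2$ has trace $F_\ell+(\beta_k^{(\ell)})^2$. Since $M$ is positive semidefinite, the $k$ largest eigenvalues of $M^2$ have sum $F_{\ell+1}$. Ky Fan's inequality gives $(\beta_k^{(\ell)})^2\le F_{\ell+1}-F_\ell$, and hence

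$$\sum_{\ell\ge0}(\beta_k^{(\ell)})^2\le k(\sigma-a+2\delta)^2-k(\sigma-a)^2=B. \tag{9}$$

Secondly, let $C^{(\ell)}$ be the trailing block of order $p+1$ of $T_{m+1}^{(\ell)}$. If $x$ is a unit vector in the span of $v_{k+1}^{(\ell)},\dots,v_{m+1}^{(\ell)}$, then Ky Fan's inequality gives
$$x^{\mathrm T}Ax\le\lambda_1+\dots+\lambda_{k+1}-\operatorname{tr}T_k^{(\ell)}\le b+(2k+1)\delta .$$
Also $x^{\mathrm T}Ax\ge a-\delta$. So the spectrum of $C^{(\ell)}$ lies in $[a-\eta,b+\eta]$ for all $\ell$.

We now prove by induction that

$$h_\ell\ge h_*-\eta\qquad\text{and}\qquad|\mu_j^{(\ell)}|\le\sigma-2\gamma\quad(j=1,\dots,p). \tag{10}$$

Suppose that (10) holds in all cycles before $\ell$. In those cycles the shifts have distance at least $\gamma$ from the spectrum of $T_k$. Lemma 4, (9) and (8) give
$$h_\ell^2\ge h_0^2\prod_{i<\ell}\big(1-(\beta_k^{(i)}/\gamma)^2\big)\ge h_0^2(1-B/\gamma^2)\ge(h_*-\eta)^2 .$$
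By Lemma 5, the leading $p\times p$ block $\widehat C$ of $C^{(\ell)}$ has eigenvalues of modulus at most $\sigma-3\gamma$. These are the $p$ smallest eigenvalues of $T_k^{(\ell)}\oplus\widehat C$. This matrix differs from $T_m^{(\ell)}$ by a matrix of norm $\beta_k^{(\ell)}\le\gamma$. Weyl's inequality now completes the proof of (10).

The kept values are at least $\sigma-\gamma$. By (10), they are therefore the $k$ Ritz values of largest modulus, and the two rules produce the same iterates. By Theorem 1, the limits are $\lambda_1,\dots,\lambda_k$. Since $a+\delta<-(\sigma+\delta)$, every eigenvalue in $[a-\delta,a+\delta]$ is missed. Finally, $T_{m+1}^{(0)}$ has an eigenvalue at most $a+\delta$, so $\lambda_n\le a+\delta$. □

The hypotheses (7) can be met for every $\delta>0$. The spectrum of $J_*$ lies in $[a,\sigma]$. Shrink $J_*$ slightly toward $\frac{a+\sigma}{2}I$, and then replace its first $k$ subdiagonal entries by sufficiently small positive numbers. We obtain a Jacobi matrix $J$ of order $m+1$ with

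$$\|J-J_*\|\le\delta/2,\qquad\text{and with eigenvalues }t_0<\dots<t_m\text{ in }[a,\sigma]. \tag{11}$$

Let $\omega_0,\dots,\omega_m>0$ be the squared first components of its unit eigenvectors. For $(A,v^{(0)})=(J,e_1)$ we have $T_{m+1}^{(0)}=J$.

For a general pair $(A,v)$, the matrix $T_{m+1}$ arises from Gram–Schmidt orthogonalization of $1,x,\dots,x^m$. So it is a continuous function of the moments $v^{\mathrm T}A^iv$, $0\le i\le2m+1$, wherever the Gram matrix is positive definite. Hence there is $\varepsilon>0$, independent of $N$, such that

$$\max_{0\le i\le2m+1}\Big|v^{\mathrm T}A^iv-\sum_j\omega_jt_j^i\Big|<\varepsilon\quad\Longrightarrow\quad\|T_{m+1}-J_*\|<\delta . \tag{12}$$

**Theorem 3.** *Let $k,p\ge1$ and $1<R<\kappa(p)$. Consider Algorithm 1 with rule LM and $p_\ell=p$.*

*(i) For $N=k+p+1$ there is a nonempty open set of pairs $(A,v^{(0)})$ for which the kept Ritz values converge to $\lambda_1>\dots>\lambda_k>0$, although $\lambda_n<-R\lambda_1$.*

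*(ii) There are $c=c(k,p,R)>0$ and, for all large $N$, symmetric matrices $A_N$ of order $N$ with simple eigenvalues that have the following properties. At least $cN$ eigenvalues of $A_N$ are smaller than $-R\lambda_1$. If $v^{(0)}$ is uniformly distributed on the unit sphere, then with probability at least $1-e^{-cN}$ the kept Ritz values converge to $\lambda_1>\dots>\lambda_k>0$.*

*Proof.* Take $b=\sigma=1$ and $a<0$ with $R<|a|<\kappa(p)$. By (1), condition (6) holds. Choose $\delta\le\delta_0$ with $|a|-\delta>R(1+\delta)$, and take $J$ as in (11).

(i) The matrix $J$ has simple eigenvalues, $e_1$ is admissible for it, and the pair $(J,e_1)$ satisfies (7) with strict inequalities. These properties persist in a neighborhood of the pair. Apply Theorem 2.

(ii) Write $N=N_0+\dots+N_m$ with $N_j/N\to\omega_j$. Let $A_N$ be diagonal, with $N_j$ distinct entries within $1/N$ of $t_j$ for each $j$. For large $N$ its eigenvalues are simple and lie in $[a-\delta,1+\delta]$. At least $N_0$ of them are at most $a+\delta<-R\lambda_1$.

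The random vector $v^{(0)}$ is almost surely admissible. The squared norm of its $j$th group of coordinates has the law of $X_j/(X_0+\dots+X_m)$, where the $X_j$ are independent chi-squared variables with $N_j$ degrees of freedom. By Chernoff's bound, all these squared norms are within any fixed tolerance of the $\omega_j$, except with probability exponentially small in $N$. For a small enough tolerance and large $N$, the premise of (12) then holds, and Theorem 2 applies. □

In (ii), none of the $k$ computed eigenvalues is a wanted one once $cN\ge k$, although all $k$ residuals tend to zero. Polynomially many independent runs still all give the same wrong answer with probability tending to one. The order in (i) is the least possible, since for $N\le k+p$ the first cycle finds every eigenvalue.

## 6 Sharp bound for the missed eigenvalues

In this section we show that the examples of Section 5 are the worst possible. We return to dynamic restarting, and define the mean number of shifts by
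$$\bar p=\limsup_{L\to\infty}\frac{p_0+\dots+p_{L-1}}{L}\ \ge1 .$$

**Theorem 4.** *In Algorithm 1 with rule LM, an admissible starting vector and no breakdown, every missed eigenvalue $\lambda$ satisfies*

$$|\lambda|<\kappa(\bar p)\,\rho . \tag{13}$$

*More precisely, suppose that a negative eigenvalue is missed. Let $a$ and $b$ be the smallest and the largest eigenvalue outside the set $\Lambda$ of Lemma 3. Then*

$$|a|-\rho\le(b-a)\sin^2\frac{\pi}{4\bar p}. \tag{14}$$

For constant $p_\ell=p$ and every $k$, the constant in (13) is optimal by Theorem 3. Likewise, (14) is the converse of condition (6). We do not claim optimality when $\bar p$ is not an integer.

The proof applies the next lemma to a product of $L$ shift polynomials.

**Lemma 6.** *Let $t_0<\dots<t_d$, and let $1\le L\le D$. Let $\Psi$ be a real polynomial of degree $D$ whose zeros all lie in the open intervals $(t_{i-1},t_i)$, with at most $L$ zeros in each, counted with multiplicity. If $|\Psi(t_i)|\ge|\Psi(t_0)|$ for all $i$, then the smallest zero $z$ of $\Psi$ satisfies*
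$$z\le t_0+(t_d-t_0)\sin^2\frac{\pi L}{4D}.$$

Equality holds for the $L$th power of a Chebyshev polynomial, with its extremal points as the $t_i$. The proof views $\log\Psi$ as a map onto a comb domain (see [9]) and transplants a Green function piece by piece, in the spirit of Dubinin's dissymmetrization [6]. It uses only the minimum principle for superharmonic functions [14].

*Proof.* We may assume that $t_0=-1$, $t_d=1$ and $\Psi(-1)=1$. Let
$$g(\zeta)=\operatorname{arcosh}\frac{|\zeta-1|+|\zeta+1|}{2}$$
be the Green function of $\mathbb C\setminus[-1,1]$. It is continuous, zero on $[-1,1]$ and harmonic elsewhere, and $g(\zeta)=\log|\zeta|+O(1)$ at infinity. It satisfies $g(\bar\zeta)=g(-\zeta)=g(\zeta)$. For fixed $|\zeta|$ it is nondecreasing in $\arg\zeta\in[0,\pi/2]$, because
$$(|\zeta-1|+|\zeta+1|)^2=2|\zeta|^2+2+2|\zeta^2-1| .$$

Let $z_1,\dots,z_D$ be the zeros of $\Psi$. On the closed upper half-plane without these points, define
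$$U(x)=\log|\Psi(x)|,\qquad W(x)=\sum_j\big(\pi-\arg(x-z_j)\big),$$
with arguments in $[0,\pi]$. Then $U-\mathrm iW$ is a branch of $\log\Psi$. The number $W_i=W(t_i)$ is $\pi$ times the number of zeros to the left of $t_i$. Hence
$$0=W_0\le\dots\le W_d=\pi D,\qquad W_i-W_{i-1}\le\pi L .$$
Put
$$G_i=g\Big(\exp\frac{U-\mathrm i(W-W_i)}{L}\Big),\qquad G=g\Big(\exp\frac{U+\mathrm i\min_i|W-W_i|}{L}\Big).$$
Extend $G$ by $G(z_j)=0$ and $G(\bar x)=G(x)$. Then $G$ is continuous and nonnegative on $\mathbb C$, and $G(x)=(D/L)\log|x|+O(1)$ at infinity.

We claim that $G$ is superharmonic near every $x\notin[-1,1]$. By symmetry, there are three cases.

*Case 1: $\operatorname{Im}x>0$ and $W_{i-1}<W(x)<W_i$.* Near $x$, the angles $(W-W_{i-1})/L$ and $(W_i-W)/L$ are positive and have sum at most $\pi$. So $g$ is evaluated at nonreal points in $G_{i-1}$ and $G_i$, and both functions are harmonic. By the symmetry and monotonicity of $g$, the smaller of the two angles gives the smaller value. Thus $G=\min(G_{i-1},G_i)$, which is superharmonic.

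*Case 2: $\operatorname{Im}x>0$ and $W(x)=W_i$.* Near $x$ we have $G=G_i$, which is harmonic provided that $U(x)>0$. To verify this, let $\omega=\arg(x-t_i)\in(0,\pi)$. The quotient $(x-z_j)/(t_i-z_j)$ lies on the line $1+\mathbb Re^{\mathrm i\omega}$. Its argument
$$\alpha_j=\arg(x-z_j)-\arg(t_i-z_j)$$
is nonzero and lies in $(\omega-\pi,\omega)$, and its modulus is $\sin\omega/\sin(\omega-\alpha_j)$. Moreover, $\sum_j\alpha_j=W_i-W(x)=0$. The function $\alpha\mapsto\log(\sin\omega/\sin(\omega-\alpha))$ is strictly convex and vanishes at $0$. By Jensen's inequality,
$$U(x)-U(t_i)=\sum_j\log\frac{\sin\omega}{\sin(\omega-\alpha_j)}>0 .$$
Since $U(t_i)\ge0$, we obtain $U(x)>0$.

*Case 3: $x$ is real and $|x|>1$.* All zeros lie in $(-1,1)$ and $|\Psi(\pm1)|\ge1$, so $|\Psi(x)|>1$. Near $x$ we have $G=g\circ f$, where $f$ is the branch of $(\pm\Psi)^{1/L}$ with $f(x)>1$. So $G$ is harmonic there.

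This proves the claim. For $0<s<D/L$, the function $G-sg$ is superharmonic off $[-1,1]$, is nonnegative on $[-1,1]$, and tends to $+\infty$ at infinity. By the minimum principle it is nonnegative. Therefore

$$G\ge(D/L)\,g\quad\text{on }\mathbb C. \tag{15}$$

On $[-1,z]$ the function $f=\Psi^{1/L}$ decreases from $1$ to $0$. Near each $x\in(-1,z)$ it is holomorphic, and $G=g\circ f$. Evaluate (15) at $x+\mathrm i\varepsilon$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain
$$\frac{-f'(x)}{\sqrt{1-f(x)^2}}\ge\frac DL\cdot\frac1{\sqrt{1-x^2}} .$$
Integration over $(-1,z)$ gives $\pi/2\ge(D/L)\arccos(-z)$. This is equivalent to $z\le-1+2\sin^2(\pi L/4D)$. □

*Proof of Theorem 4.* We may assume that the missed eigenvalues are negative. Then $a<-\rho$, and $b<\rho$ by Lemma 3. So (14) implies $|a|-\rho<(|a|+\rho)\sin^2(\pi/4\bar p)$, which gives (13) by (1). It remains to prove (14).

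The idea is to find a long stretch of cycles in which the eigenvalues that separate the shifts are amplified about as much as $a$. We do this by passing to limits of the iteration.

Let $\Gamma$ be the set of eigenvalues outside $\Lambda$. For $y:\Gamma\to[0,\infty)$ write $|y|=\sum_\lambda y(\lambda)$. Consider sequences $(y_j,\psi_j)_{j\ge0}$, where each $y_j$ is such a function and each $\psi_j$ is a monic polynomial of degree between $1$ and $n$ with all zeros in $[-\rho,\rho]$. We call such a sequence a *chain* if it satisfies the following conditions.

* (C1) $y_{j+1}(\lambda)=y_j(\lambda)\,\psi_j(\lambda)^2/\psi_j(a)^2$ for all $\lambda\in\Gamma$.
* (C2) For each $j$ there is $\xi_j:\Gamma\to[1/2,2]$ such that $\sum_{\lambda\in\Gamma}y_j(\lambda)\xi_j(\lambda)\psi_j(\lambda)q(\lambda)=0$ for all polynomials $q$ with $\deg q<\deg\psi_j$.
* (C3) $\inf_j|y_j|>0$.

*Step 1: the algorithm produces a chain.* Let $\phi(x)=\prod_{\lambda\in\Lambda}(x-\lambda)$, and for $\lambda\in\Gamma$ put
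$$y_\ell(\lambda)=\phi(\lambda)^2\,\frac{(x_\lambda^{\mathrm T}v^{(\ell)})^2}{(x_a^{\mathrm T}v^{(\ell)})^2},\qquad\xi_\ell(\lambda)=\frac{\phi_\ell(\lambda)}{\phi(\lambda)} .$$
Condition (C1) follows from step 3 of Algorithm 1, and (C3) from $y_\ell(a)=\phi(a)^2$. If $\deg q<p_\ell$, then $\chi_\ell(A)v^{(\ell)}$ is orthogonal to $\phi(A)q(A)v^{(\ell)}$. Since $\phi$ vanishes on $\Lambda$, this is the equation in (C2). Finally, $\xi_\ell\to1$ by Lemma 3. So we obtain a chain after discarding finitely many cycles.

*Step 2: two properties of chains.* The first is the classical separation property of orthogonal polynomials.

(Z) The zeros of $\psi_j$ are simple and lie strictly between the extreme points of $\operatorname{supp}y_j$. Strictly between any two of them lies a point of $\operatorname{supp}y_j$.

Indeed, otherwise $\psi_j$ has a linear or quadratic factor $f$ that does not change sign on $\operatorname{supp}y_j$. Taking $q=\psi_j/f$ in (C2) shows that $\psi_j$ vanishes on $\operatorname{supp}y_j$. Then $y_{j+1}=0$, contrary to (C3).

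The second property is compactness. Since $a<-\rho$, there is a constant $K>1$ such that $|y_{j+1}|\le K|y_j|$ in every chain. A diagonal argument therefore gives the following.

(L) Let $j_1,j_2,\dots$ be indices. Suppose that there is $c>0$ with $\liminf_s|y_{j_s+i}|/|y_{j_s}|\ge c$ for every $i\ge0$. Then along a subsequence of $s$, the sequences $(y_{j_s+i}/|y_{j_s}|,\psi_{j_s+i})_{i\ge0}$ converge termwise to a chain. Its weights are supported in $\operatorname{supp}y_0$.

*Step 3: every chain has $y_0(a)>0$.* Suppose not. Among the chains with $y_0(a)=0$, choose one for which $\operatorname{supp}y_0$ has the fewest points. Let $t>a$ be the smallest of these points. By (Z), all zeros of all $\psi_j$ lie in $(t,\rho]$, so
$$\left|\frac{\psi_j(t)}{\psi_j(a)}\right|\le\frac{\rho-t}{\rho-a}<1 .$$
Hence $y_j(t)/|y_j|\to0$. Choose $j_s\ge s$ with $|y_{j_s}|\le2\inf_{j\ge s}|y_j|$. Then (L) gives a chain supported in $\operatorname{supp}y_0\setminus\{t\}$, a contradiction.

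*Step 4: every chain has $\sup_j|y_j|<\infty$.* Suppose not. For a large integer $s$, let $j_s'$ be the first index with $|y_{j_s'}|>s^2$. Let $j_s$ be the last index before $j_s'$ with $|y_{j_s}|\le s$. Then
$$|y_{j_s}|\ge s/K,\qquad j_s'-j_s\ge\frac{\log s}{\log K},\qquad|y_j|\ge|y_{j_s}|\quad(j_s\le j\le j_s').$$
So (L) applies. Since $y_j(a)$ is constant in $j$, the limit chain has weight zero at $a$. This contradicts Step 3.

By Step 4 and (C3), property (L) applies to every sequence of indices.

*Step 5: choice of a minimal chain.* Fix $0<p'<\bar p$. For a chain put
$$E_j=\sum_{i<j}(\deg\psi_i-p'),$$
and call the chain *good* if $\inf_jE_j>-\infty$.

Good chains exist. For the chain of Step 1 there are indices $j_s'$ with $E_{j_s'}\to\infty$. Let $j_s$ minimize $E_j$ over $0\le j\le j_s'$. Then $j_s'-j_s\ge E_{j'_s}/n\to\infty$, so (L) gives a chain with all $E_i\ge0$.

Choose a good chain for which $S=\operatorname{supp}y_0$ has the fewest points. By Step 3, $a\in S$. Every tail of a good chain is good, so $\operatorname{supp}y_j=S$ for all $j$. In particular, no $\psi_j$ vanishes at a point of $S$.

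Choose $j_s\ge s$ with $E_{j_s}\le1+\inf_{j\ge s}E_j$. The limit chain given by (L) is good, so its initial weight is positive on all of $S$. Along the subsequence, $y_{j_s}(t)$ is therefore bounded away from zero for every $t\in S$. Put $L=j_s$, $\Psi=\psi_0\cdots\psi_{L-1}$ and $D=\deg\Psi$. By (C1) and goodness, there are constants $c,C>0$ such that, for these arbitrarily large $L$,

$$|\Psi(t)|\ge c\,|\Psi(a)|\quad(t\in S),\qquad D\ge\max(L,\;p'L-C). \tag{16}$$

*Step 6: conclusion.* Write $S=\{a<t_1<\dots<t_d\}$, and fix $t_0$ with $a<t_0<\min(t_1,-\rho)$. Since the zeros of $\Psi$ lie in $[-\rho,\rho]$,
$$|\Psi(t_0)|\le\Big(\frac{\rho-t_0}{\rho-a}\Big)^L|\Psi(a)| .$$
By (16), $|\Psi(t_0)|\le|\Psi(t_i)|$ for all $i$ when $L$ is large. By (Z), all zeros of $\Psi$ lie in the intervals $(t_{i-1},t_i)$, and each factor $\psi_j$ has at most one zero in each interval. Lemma 6 gives
$$-\rho\le t_0+(b-t_0)\sin^2\frac{\pi L}{4D}.$$
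Use the lower bound for $D$ in (16), and let $L\to\infty$, then $t_0\downarrow a$, and finally $p'\uparrow\bar p$. We obtain (14). □

Theorems 2 and 4 together decide global convergence for a familiar family of matrices, the shifted discrete Laplacians.

**Corollary 1.** *Let $A_N=\operatorname{tridiag}(1,-\tau,1)$ have order $N$. Fix $k$, $p_\ell=p$ and $\tau>0$, and put $\tau_p=1-\cos(\pi/2p)$. For all sufficiently large $N$, the wanted eigenvalues are the $k$ smallest, and rule LM behaves as follows.*

*(i) If $\tau<\tau_p$, it converges to the $k$ largest eigenvalues from a nonempty open set of admissible starting vectors.*

*(ii) If $\tau>\tau_p$, it converges to the wanted eigenvalues from every admissible starting vector.*

*Proof.* The eigenvalues are $-\tau+2\cos(j\pi/(N+1))$ for $j=1,\dots,N$. They lie in $(-2-\tau,2-\tau)$ and become dense there. Note that $4\sin^2(\pi/4p)=2\tau_p$.

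(i) Condition (6) holds for $a=-2-\tau$ and $b=\sigma=2-\tau$. Take $J$ as in (11) with $\delta=\delta_0$. Let $v=\sum_j\sqrt{\omega_j}\,\hat x_j$, where $\hat x_j$ is a unit eigenvector of $A_N$ for an eigenvalue nearest to $t_j$. For large $N$, the premise of (12) holds at $v$, and hence in a neighborhood of $v$. Admissible vectors are open and dense in the sphere, so Theorem 2 gives the claim.

(ii) Suppose that a positive eigenvalue is missed. By Lemma 3 applied to $-A_N$, the number $-\rho$ is among the $k$ smallest eigenvalues. For large $N$ this gives $\rho>2-\tau$. Then no eigenvalue exceeds $\rho$, a contradiction.

Suppose that a negative eigenvalue is missed. Then $\rho$ is an eigenvalue, so $\rho<2-\tau$. The eigenvalue $a$ of Theorem 4 is among the $k$ smallest, so $|a|=2+\tau-o(1)$, uniformly in $v^{(0)}$. Now (14) gives $2\tau-o(1)\le2\tau_p$, which is false for large $N$. □

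Theorem 4 also applies to $(A-sI)^{-1}$, where $s$ is not an eigenvalue of $A$. If the shift-and-invert method misses an eigenvalue at distance $d$ from the target $s$, then all the eigenvalues that it computes are at distance less than $\kappa(\bar p)\,d$ from $s$.

## 7 Global convergence with one additional Ritz vector

Theorem 3 holds for every $k$, so keeping more Ritz values by modulus does not prevent misconvergence. If the cycle length is fixed, it even increases the factor $\kappa(p)$. One additional vector does suffice if it is chosen by sign.

Let $m_\ell\ge k+2$. *Rule LM+1* keeps the $k$ Ritz values $\theta_1^{(\ell)},\dots,\theta_k^{(\ell)}$ of rule LM and one more, $\vartheta^{(\ell)}$. This is the smallest of the remaining Ritz values if $\theta_k^{(\ell)}>0$, and the largest of them if $\theta_k^{(\ell)}<0$. The other $m_\ell-k-1$ Ritz values are the shifts.

**Theorem 5.** *Consider rule LM+1 with an admissible starting vector, any cycle lengths $m_\ell\ge k+2$, and no breakdown. Then the residuals of the first $k$ Ritz pairs tend to zero, and $|\theta_j^{(\ell)}|$ converges to the $j$th largest of $|\lambda_1|,\dots,|\lambda_n|$ for $j=1,\dots,k$.*

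*Proof.* Section 4 used only two properties of the restart. The vectors $u_j^{(\ell)}$ and $Au_j^{(\ell)}$, $j\le k$, lie in the next Krylov subspace, and all other Ritz values have modulus at most $|\theta_k^{(\ell)}|$. Both hold for rule LM+1. So Lemmas 1 and 3 remain valid, and it suffices to show that no eigenvalue is missed.

Suppose, without loss of generality, that $a<-\rho$ is missed. By Lemma 3, $\theta_k^{(\ell)}\to\rho>0$, and the first $k$ Ritz values converge to a fixed set $\Lambda$. Let $\Lambda$ have $k_1$ positive and $k_2$ negative elements. From some cycle on, rule LM+1 coincides with rule $(k_1,k_2+1)$.

By Theorem 1(i), $\vartheta^{(\ell)}$ then decreases to an eigenvalue $\vartheta\ge-\rho$, and its Ritz vector converges to $x_\vartheta$ up to sign. All later shifts exceed $\vartheta>a$, so $|\psi_\ell(\vartheta)|\le|\psi_\ell(a)|$. No shift ever equals $a$, and for large $\ell$ all Ritz values are bounded away from $a$. This contradicts Lemma 2. □
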